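# Gradient-Free Multi-Agent Nonconvex Nonsmooth Optimization at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of agents that minimize a sum of nonconvex Lipschitz functions from noisy function values. Hajinezhad and Zavlanos bounded the stationarity gap of the Gaussian-smoothed problem by $O(1/T)$ after $T$ iterations, plus a sampling term. We give an algorithm that reduces the same gap to $O(1/(T^2\log J))$ when the number $J$ of samples per iteration is polynomially large. In high dimension we prove a matching lower bound, up to an absolute constant, on every connected graph and for every randomized algorithm. We also treat agents that send only one decision-size vector per link and iteration. They still attain the optimal rate in sufficiently high dimension, and they attain $\tilde O(T^{-30/23})$ in every dimension.

## 1 Introduction

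Suppose that $N\ge2$ agents, joined by a communication network, wish to solve
$$\min_{x\in\mathbb R^M}\ \sum_{i=1}^N f_i(x).\tag{1}$$
Each $f_i$ is Lipschitz but need not be convex or differentiable. Only agent $i$ can observe it, through a stochastic zeroth-order oracle $\mathcal H_i$ with $\mathbb E_\xi[\mathcal H_i(x,\xi)]=f_i(x)$.

Hajinezhad and Zavlanos [1] combined Gaussian smoothing [2] with a primal-dual method. Their main theorem concerns the stationarity gap $\Phi_\mu$ of the smoothed problem, defined in (3) below. It states that $T$ iterations with $J$ samples each give
$$\mathbb E[\Phi_\mu]\le \frac{\gamma_1}{T}+\gamma_2\frac{L_0(NM+4)^2}{J^2},\tag{2}$$
where $L_0$ is the Lipschitz constant. A gap of $\epsilon^2$ thus takes order $\epsilon^{-2}$ iterations.

Later work has concentrated on sample complexity and on Goldstein stationarity. The gradient-free method DGFM$^+$ [3] finds an $\epsilon$-stationary point of a smoothed objective with order $\epsilon^{-3}$ samples and $\epsilon^{-2}$ communication rounds. The online-to-nonconvex conversion [4, 5] has been decentralized in [6, 7, 8], with order $\epsilon^{-3}$ rounds. Its Goldstein guarantee does not imply a small $\Phi_\mu$.

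For general smooth functions, the rate $1/T$ is optimal among distributed first-order methods [9]. Higher-order smoothness helps: given exact gradients of the smoothed sum, the method of [10] would yield $\tilde O(T^{-6/5})$. This is the best dimension-free rate for gradient methods that use only Lipschitz bounds on derivatives [11, 12]. Tensor methods of a fixed order $p$ [13] would yield $T^{-2p/(p+1)}$, but they exchange order $M^p$ numbers per message.

We show that the smoothed problem admits faster rates, and we identify the best one. With the problem constants suppressed, our results are as follows.

| Result | Gap | Message length | Regime |
|---|---|---|---|
| Corollary 1(a) | $T^{-2}+(M/(JT))^{2/3}+M/(JT)$ | unrestricted | all $M,J$ |
| Corollary 1(b) | $1/(T^2\log J)$ | unrestricted | $J\ge\mathrm{poly}(M,T)$ |
| Theorem 2 | $\Omega(1/(T^2\log (2JT)))$ | unrestricted | $M\gtrsim T\log (2JT)$ |
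| Theorem 3 | $1/(T^2\log T)$ | $M$ | $M\ge T^{14}$, $J\ge 3T^3M$ |
| Theorem 4 | $(T^{-1}\log^2T)^{30/23}$ | $M$ | all $M$, $J\ge M^3T^3$ |

The main algorithm uses two known tools. One is the reweighting of Gaussian samples to estimate gradients at nearby points, developed for parallel convex optimization [14, 15]. The other is recursive variance reduction with normalized steps [16, 17]. Further sources are credited where they are used.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\|z\|_P^2=z^\top Pz$. The letters $\phi,\phi'$ denote independent standard Gaussian vectors in $\mathbb R^M$. The letters $c,C$ denote positive absolute constants that may change between lines. A normalized step of the form $0/0$ is zero.

## 2 Problem Definition and Proposed Algorithm

The agents form a known connected undirected graph of diameter $D$. Let $\tilde A$ be its signed edge-node incidence matrix and let $A=\tilde A\otimes I_M$. For local copies $\mathbf x=(x_1,\dots,x_N)$, consensus means $A\mathbf x=0$. Fix $\mu>0$ and put
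$$F_i(x)=\mathbb E[f_i(x+\mu\phi)],\qquad F=\sum_{i=1}^NF_i .$$
For a multiplier $\lambda$ and a penalty $\rho>0$, the stationarity gap of [1] is
$$\Phi_\mu(\mathbf x,\lambda)=\big\|(\nabla F_i(x_i))_{i=1}^N+A^\top\lambda+\rho A^\top A\mathbf x\big\|^2+\|A\mathbf x\|^2.\tag{3}$$
Our results hold for every $\rho$.

In one *iteration*, each agent draws at most $J$ independent copies of $\xi$ and evaluates its oracle at two points per copy. It then computes locally and sends one message to each neighbor. An algorithm has *vector messages* if each message contains at most $M$ numbers, as in [1]. Along a breadth-first spanning tree, a broadcast takes at most $D$ iterations. A *tree sum*, which adds one vector from each agent and returns the result to all, takes at most $2D$.

### 2.1 Preliminaries

A *sample* of agent $i$ at $x$ is a pair $(y,\phi)$, where
$$y=\frac{\mathcal H_i(x+\mu\phi,\xi)-\mathcal H_i(x+\mu\phi',\xi)}{\mu}.$$
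Let $U\in\mathbb R^{M\times k}$ have orthonormal columns; until Section 4 we only need $U=I_M$. With $\psi=U^\top\phi$ and $a\in\mathbb R^k$, define
$$w_a(\psi)=e^{\langle a,\psi\rangle-\|a\|^2/2},\qquad G(a)=y\,(\psi-a)\,w_a(\psi).$$
A Gaussian change of variables gives $F_i(x+\mu Ua)=\mathbb E[f_i(x+\mu\phi)w_a(\psi)]$. Differentiating in $a$ and using $\mathbb E[(\psi-a)w_a(\psi)]=0$, we obtain
$$\mathbb E[G(a)]=U^\top\nabla F_i(x+\mu Ua).\tag{4}$$
Thus the point at which a gradient is estimated can be chosen after the samples have been drawn and communicated.

Let $G_{i,1},\dots,G_{i,2n}$ come from $2n$ independent samples of agent $i$. Along a path $a_0=0,a_1,\dots,a_{n-1}$ we use the estimates
$$g_{i,0}=\frac1n\sum_{j=1}^nG_{i,j}(0),\qquad g_{i,t}=g_{i,t-1}+G_{i,n+t}(a_t)-G_{i,n+t}(a_{t-1}).\tag{5}$$

### 2.2 The Proposed Algorithm

**Algorithm 1.**

*Input:* a common point $x=x^0$, a radius $r>0$, and an integer $\tau$ with $D\le\tau\le T/6$. Set $n=\tau J$ and $K=\lfloor T/(6\tau)\rfloor$.

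1. **Primal stages.** Repeat the following $K$ times.
   - Each agent draws $2n$ samples at $x$, using $2\tau$ iterations.
   - The samples are flooded through the network, using $D$ iterations.
   - Every agent sets $v_0=0$ and computes, for $t=0,\dots,n-1$,
   $$g_t=\sum_i g_{i,t},\qquad v_{t+1}=v_t-\frac rn\frac{g_t}{\|g_t\|},$$
   where $g_{i,t}$ is given by (5) with $U=I_M$ and $a_t=v_t$. It records the pairs $(x+\mu v_t,\|g_t\|)$ and then replaces $x$ by $x+\mu v_n$.
2. **Selection.** Among the $Kn$ recorded points, retain those whose recorded norm is at most twice the average. Choose $\hat x$ uniformly from them, using a random number flooded by agent 1.
3. **Dual step.** Agent $i$ averages $y\phi$ over $m=\lfloor T/6\rfloor J$ fresh samples at $\hat x$, obtaining $b_i$. A tree sum gives $\bar b=N^{-1}\sum_ib_i$. On the tree edge $e$ from $i$ to its parent, set
$$\lambda_e=\tilde A(e,i)\sum_{j\in\text{subtree of }i}(\bar b-b_j).$$
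Set $\lambda_e=0$ on all other edges.

*Output:* $\mathbf x=(\hat x,\dots,\hat x)$ and $\lambda$.

The algorithm uses at most $3\tau K+T/6+2D\le T$ iterations. Each exchange of samples supports a whole descent path of length up to $\mu r$, however small the gradient is.

## 3 The Convergence Analysis

**Assumptions A.**

- **A1.** Each $\mathcal H_i(\cdot,\xi)$ is $L_i(\xi)$-Lipschitz. With $L_i^2:=\mathbb E[L_i(\xi)^2]$, we have $\sum_iL_i^2\le L_0^2$.
- **A2.** $F(x^0)-\inf F\le\Delta$ for some $\Delta>0$.

For an exact oracle, A1 says that $\sum_if_i(x_i)$ is $L_0$-Lipschitz, as in [1]. For a noisy oracle it is the usual mean-square condition [5, 8]. A2 holds for some finite $\Delta$ whenever (1) is bounded below.

Four lemmas lead to the upper bound. All proofs are in the appendix. The first lemma bounds the derivatives of $F_i$ in Frobenius norm, with no dimension factor.

**Lemma 1.** *For all $x$ and $j\ge0$, we have $\|\nabla^{j+1}F_i(x)\|_F\le\sqrt{j!}\,L_i/\mu^j$. In particular, $\nabla F$ is Lipschitz with constant $\Lambda:=\sqrt NL_0/\mu$.*

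The dual step reduces the gap to the gradient of $F$.

**Lemma 2.** *The dual step with $m$ samples per agent gives $\Phi_\mu\le\|\nabla F(\hat x)\|^2/N+W$, where $W\ge0$ and $\mathbb E[W]\le CL_0^2M/m$.*

Next we control the estimates (5) along a path that depends on the samples.

**Lemma 3.** *Fix $x$ and $U$. Suppose $\|a_t-a_{t-1}\|\le r/n$, and $a_t$ is determined by the agents' samples of index less than $n+t$. Then*
$$\mathbb E\|g_{i,t}-U^\top\nabla F_i(x+\mu Ua_t)\|^2\le Ce^{2r^2}L_i^2k/n.$$
*The errors of different agents are orthogonal in $L^2$.*

The last lemma describes normalized descent with inexact gradients.

**Lemma 4.** *Let $z_0=x^0$ and $z_{t+1}=z_t-sg_t/\nu_t$ for $0\le t<m$, where $s>0$ and $\|g_t\|/2\le\nu_t\le2\|g_t\|$. Put $e_t=\|g_t-\nabla F(z_t)\|$, and let $\bar e,\bar\nu$ be averages over $t$. The set $\mathcal I=\{t:\nu_t\le2\bar\nu\}$ has at least $m/2$ elements, and every $t\in\mathcal I$ satisfies*
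$$\|\nabla F(z_t)\|\le e_t+16\Big(\frac{\Delta}{ms}+2\bar e+2\Lambda s\Big).$$

Together these give the main upper bound.

**Theorem 1.** *Under Assumptions A, Algorithm 1 satisfies*
$$\mathbb E[\Phi_\mu]\le C\left[\frac{\tau^2\Delta^2}{N\mu^2r^2T^2}+\frac{e^{2r^2}L_0^2M}{N\tau J}+\frac{r^2L_0^2}{\tau^2J^2}+\frac{L_0^2M}{JT}\right].$$

**Corollary 1.** *Suppose Assumptions A hold and $T\ge6D$.*

*(a) With $r=1$ and a suitable $\tau$,*
$$\mathbb E[\Phi_\mu]\le C\left[\frac{D^2\Delta^2}{N\mu^2T^2}+\frac1N\Big(\frac{\Delta L_0^2M}{\mu JT}\Big)^{2/3}+\frac{L_0^2M+L_0\Delta/(\mu\sqrt N)}{JT}\right].$$

*(b) With $J\ge2$, $\tau=D$ and $r^2=\frac14\log J$,*
$$\mathbb E[\Phi_\mu]\le C\left[\frac{D^2\Delta^2}{N\mu^2T^2\log J}+\frac{L_0^2M}{\sqrt J}\right].$$

By part (a), a gap of $\epsilon^2$ is reached with $O(\epsilon^{-1})$ iterations and $O(M\epsilon^{-3})$ samples per agent in total.

The comparison with (2) needs one remark. The proof in [1] bounds the variance of an average of $J$ independent estimates by a multiple of $J^{-2}$, whereas that variance has order $J^{-1}$. Part (a) nevertheless implies a bound of the form (2) for Algorithm 1. Indeed, both $(M/(JT))^{2/3}$ and $M/(JT)$ are at most $1/T+M^2/J^2$.

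The first term in part (b), including its logarithm, cannot be improved in general.

**Theorem 2.** *Fix any connected graph and $\Delta,L_0,\mu>0$. Suppose*
$$T\ge D\max\Big\{1,\frac{\Delta^2}{\mu^2\min\{L_0,\mu\}^2}\Big\},\qquad M\ge C\,\frac TD\log(2JT).$$
*For every randomized $T$-iteration algorithm there is an instance with an exact oracle, satisfying Assumptions A, on which*
$$\Phi_\mu\ge \frac{c\,D^2\Delta^2}{N\mu^2T^2\log(2JT)}$$
*with probability at least $0.9$. The algorithm may use shared randomness, messages of any length, and adaptive queries within an iteration.*

Suppose the conditions of Theorem 2 hold, $J\ge T\ge6D$, and the first term in Corollary 1(b) dominates. For example, take $M=T^2$, $J=T^9$ and $T$ large. Then the minimax expected gap on every connected graph is
$$\Theta\!\left(\frac{D^2\Delta^2}{N\mu^2T^2\log J}\right),$$
with absolute implied constants.

## 4 Convergence with Vector Messages

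Algorithm 1 sends long messages. We now impose the message length of [1], at the price of larger polynomial batches. In this section $T_0$ and $\gamma$ depend only on $N,\Delta,L_0,\mu$, and not on $M$.

Near a given point, $F_i$ essentially depends on few directions. Such low-dimensional structure of Gaussian-smoothed functions is familiar from property testing [18]. We need the following version.

**Lemma 5.** *Let $k\le M$ and $R>0$. With $kM$ two-point oracle calls, agent $i$ can compute $U_i\in\mathbb R^{M\times k}$ with orthonormal columns such that, for $P_i=U_iU_i^\top$,*
$$\beta_i:=\sup_{\|v\|\le R}\Big(\|(I-P_i)\nabla F_i(x+\mu v)\|+\mu\|(I-P_i)\nabla^2F_i(x+\mu v)\|\Big)$$
*satisfies $\mathbb E[\beta_i]\le Ce^{10R^2}L_ik^{-2/5}$.*

To simulate a descent path, the agents only need inner products between these subspaces. A random sign sketch [19] supplies them. Only the endpoint of the path is then transmitted in $\mathbb R^M$.

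**Theorem 3.** *Suppose Assumptions A hold, $T\ge T_0$, $M\ge T^{14}$ and $J\ge3T^3M$. There is a $T$-iteration algorithm with vector messages that, with probability at least $0.9$, achieves*
$$\Phi_\mu\le\frac{CD^2\Delta^2}{N\mu^2T^2\log T}.$$

This matches Theorem 2 when $M$ and $J$ are polynomial in $T$. We have not optimized the exponent 14.

For arbitrary $M$ we use regularized cubic models, as in [13]. The next lemma handles such a model with few linear solves. It is inspired by Nesterov's treatment of convex third-order models [20]. The solves are preconditioned by an approximate Hessian, in the spirit of [21].

**Lemma 6.** *There are absolute constants $c_0,\ell_0>0$ such that the following holds for $0<\ell\le\ell_0$. Let*
$$p(z)=\langle b,z\rangle+\tfrac12z^\top Bz+\tfrac16\Theta[z,z,z]$$
*be a sum of cubic polynomials, one held by each agent, with $B,\Theta$ symmetric and*
$$\|b\|\le2\ell^{-3},\qquad\|B\|\le2\ell^{-2},\qquad\|\Theta\|_F\le2\ell^{-1}.$$
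*Suppose all agents know a symmetric $\hat B$ with $\|B-\hat B\|\le\kappa$, where $1\le\kappa\le\ell^{-2}$. Then $C\sqrt\kappa\log^2(1/\ell)$ tree sums suffice to find $z$ with $\|z\|\le1$ and*
$$p(z)+\|z\|^4/8\le-c_0\qquad\text{or}\qquad\|\nabla p(z)\|\le1.$$

The agents maintain the approximate Hessian by rank-one corrections, as in FedNL [22]. The Frobenius bounds of Lemma 1 make the number of corrections independent of $M$.

**Theorem 4.** *Suppose Assumptions A hold, $T\ge T_0$ and $J\ge M^3T^3$. For every $M\ge1$ there is a $T$-iteration algorithm with vector messages that, with probability at least $0.9$, achieves*
$$\Phi_\mu\le\gamma\Big(\frac{\log^2T}{T}\Big)^{30/23}.$$

A gap of $\epsilon^2$ therefore takes $\tilde O(\epsilon^{-23/15})$ iterations. For comparison, [10] needs $\tilde O(\epsilon^{-5/3})$ gradients, and [23] needs $\tilde O(\epsilon^{-17/10})$ under a Frobenius bound on the Hessian.

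## 5 Conclusion

With polynomially large batches and in high dimension, the optimal rate for the smoothed stationarity gap is $1/(T^2\log T)$, and vector messages suffice to attain it. We do not know the best rate with vector messages in intermediate dimensions, where Theorem 4 gives $\tilde O(T^{-30/23})$. We also do not claim that our batch sizes are optimal.

## APPENDIX

Except in the proof of Theorem 2, we take $\mu=1$. This replaces $f_i$ by $f_i(\mu\,\cdot)/\mu$ and $\Delta$ by $\Delta/\mu$. It preserves Lipschitz constants, and it preserves the gap at consensus points.

### A.1 Proof of Lemma 1

Let $h_\alpha$ be the Hermite polynomial with multi-index $\alpha$. Then $\partial^\alpha\partial_lF_i(x)=\mathbb E[\partial_lf_i(x+\phi)h_\alpha(\phi)]$, and the functions $h_\alpha/\sqrt{\alpha!}$ are orthonormal. Bessel's inequality gives
$$\|\nabla^j\partial_lF_i(x)\|_F^2=\sum_{|\alpha|=j}\frac{j!}{\alpha!}\big(\partial^\alpha\partial_lF_i(x)\big)^2\le j!\,\mathbb E[(\partial_lf_i(x+\phi))^2].$$
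Sum over $l$ and use $\|\nabla f_i\|\le L_i$ almost everywhere. The last claim follows from $\sum_iL_i\le\sqrt NL_0$. ∎

### A.2 Proof of Lemma 2

Conditionally on $\xi$, the variable $y$ is the difference of two independent copies of an $L_i(\xi)$-Lipschitz function of a Gaussian vector. Gaussian concentration yields
$$\mathbb E[y^4\mid\xi]\le CL_i(\xi)^4.\tag{6}$$
By conditional Cauchy–Schwarz, $\mathbb E\|y\phi\|^2\le CL_i^2M$. By (4), the error $\varepsilon_i=b_i-\nabla F_i(\hat x)$ therefore satisfies $\mathbb E\|\varepsilon_i\|^2\le CL_i^2M/m$.

The subtree sums give $(A^\top\lambda)_i=\bar b-b_i$. With $\bar\varepsilon=N^{-1}\sum_i\varepsilon_i$,
$$\Phi_\mu=\sum_i\Big\|\frac{\nabla F(\hat x)}N-(\varepsilon_i-\bar\varepsilon)\Big\|^2=\frac{\|\nabla F(\hat x)\|^2}N+\sum_i\|\varepsilon_i-\bar\varepsilon\|^2.$$
Take $W=\sum_i\|\varepsilon_i\|^2$. ∎

### A.3 Proof of Lemma 3

Let $\|a\|\le r$ and let $u$ be a unit vector. The derivative of $G$ in direction $u$ is
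$$\partial_uG(a)=y\,w_a(\psi)\big[(\psi-a)\langle\psi-a,u\rangle-u\big].$$
Multiplying the law of $\phi$ by $w_a(\psi)^2$ gives $e^{\|a\|^2}$ times the law of $\phi+2Ua$. This shift changes $y$ by at most $2rL_i(\xi)$ and turns $\psi-a$ into $\psi+a$. After the shift, both $\psi+a$ and the bracket have $L^4$ norm at most $C(1+r)^2\sqrt k$. Hence (6) and conditional Cauchy–Schwarz give
$$\mathbb E\|G(a)\|^2+\mathbb E\|\partial_uG(a)\|^2\le V:=Ce^{r^2}(1+r)^6L_i^2k.$$
Integrating along a segment, $\mathbb E\|G(a)-G(a')\|^2\le V\|a-a'\|^2$ on the ball of radius $r$.

Reveal the samples of all agents in order of their index. By (4), the error in (5) is a sum of martingale differences. Its second moment is at most
$$V/n+nV(r/n)^2\le Ce^{2r^2}L_i^2k/n.$$
Differences with the same index but different agents are conditionally independent. This proves orthogonality. ∎

### A.4 Proof of Lemma 4

Smoothness and the bounds on $\nu_t$ give
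$$F(z_{t+1})\le F(z_t)-s\nu_t/4+2se_t+2\Lambda s^2.$$
Summing yields $\bar\nu\le4(\Delta/(ms)+2\bar e+2\Lambda s)$. Markov's inequality gives $|\mathcal I|\ge m/2$. For $t\in\mathcal I$ we have $\|\nabla F(z_t)\|\le e_t+2\nu_t\le e_t+4\bar\nu$. ∎

### A.5 Proof of Theorem 1 and Corollary 1

Concatenate the stages and apply Lemma 4 with $m=Kn$, $s=r/n$ and $\nu_t=\|g_t\|$. Lemma 3, applied conditionally on earlier stages, gives $\mathbb E[e_t^2]\le Ce^{2r^2}L_0^2M/n$. The average of $e_t^2$ over $\mathcal I$ is at most twice its average over all $t$, and $\bar e^2$ is at most the latter average. Thus
$$\mathbb E\|\nabla F(\hat x)\|^2\le C\left[\frac{\Delta^2}{K^2r^2}+\frac{e^{2r^2}L_0^2M}n+\frac{NL_0^2r^2}{n^2}\right].$$
Since $K\ge T/(12\tau)$ and $n=\tau J$, Lemma 2 proves the theorem.

Part (b) of the corollary follows by substitution. For part (a), put
$$\alpha_1=\frac{\Delta^2}{NT^2},\qquad \alpha_2=\frac{L_0^2M}{NJ},\qquad \alpha_3=\frac{L_0^2}{J^2},$$
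and choose
$$\tau=\min\Big\{\lfloor T/6\rfloor,\ \max\big\{D,\lceil(\alpha_2/\alpha_1)^{1/3}\rceil,\lceil(\alpha_3/\alpha_1)^{1/4}\rceil\big\}\Big\}.$$
Then
$$\alpha_1\tau^2+\frac{\alpha_2}\tau+\frac{\alpha_3}{\tau^2}\le C\Big[\alpha_1D^2+\alpha_1^{1/3}\alpha_2^{2/3}+\sqrt{\alpha_1\alpha_3}+\frac{\alpha_2}T+\frac{\alpha_3}{T^2}\Big].$$
Each of the last two terms is at most $L_0^2M/(JT)$. ∎

### A.6 Proof of Theorem 2

We use a randomly rotated chain, following [24], and assign alternate links to two distant agents, following [25, 9]. The additional task is to keep the gradient large after smoothing while hiding the chain from queries to the unsmoothed functions.

**Construction.** Translate so that $x^0=0$, and relabel so that agents 1 and 2 are at distance $D$. Set
$$K=\lceil T/D\rceil+1\le 3T/D,\qquad\omega^2=64\log(360JT^2).$$
For a large enough $C$, the assumption on $M$ ensures $M\ge576^2K\omega^2$. Define
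$$\sigma(t)=\min\{1,(t/\omega-1)_+\},\qquad h(t)=\min\{5\omega,(t+\omega)_+\},$$
$$\chi_j(z)=-\sigma(z_{j-1})h(z_j)+(-z_j-\omega)_+,\qquad 1\le j\le K,$$
where $\sigma(z_0)$ means $1$. Let $\chi=\sum_j\chi_j$. These functions have the following properties, with derivatives taken almost everywhere.

1. The partial derivatives of $\chi$, and of its sums over odd or even $j$, lie in $[-6,0]$. Also $\chi\ge-5\omega K$.
2. If $z_j<4\omega$, and either $j=1$ or $z_{j-1}>2\omega$, then $\partial_j\chi(z)\le-1$.
3. If $j\ge2$ and $|z_{j-1}|,|z_j|\le\omega$, then $\chi_j(z)=0$.

Let $U=[u_1,\dots,u_K]$ be a uniformly random orthonormal frame. Let $\Pi$ be the projection onto the ball of radius $4\sqrt M$. Put
$$\tilde f_1(x)=24\sqrt K\|x\|+\sum_{j\text{ odd}}\chi_j(U^\top\Pi x),\qquad\tilde f_2(x)=\sum_{j\text{ even}}\chi_j(U^\top\Pi x).$$
The instance is $f_i(x)=\alpha\mu\tilde f_i(x/\mu)$ for $i=1,2$, and $f_i=0$ otherwise, where $\alpha=\Delta/(6\mu\omega K)$.

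The assumption on $T$ gives $\alpha\sqrt K\le\min\{L_0,\mu\}/48$. By property 1, $L_1\le30\alpha\sqrt K$ and $L_2\le6\alpha\sqrt K$. So A1 holds, and $\nabla F_2$ is 1-Lipschitz by Lemma 1.

Write $F(x)=\alpha\mu(Q+R)(x/\mu)$, where
$$Q(x)=24\sqrt K\,\mathbb E\|x+\phi\|,\qquad R(x)=\mathbb E[\chi(U^\top\Pi(x+\phi))].$$
The function $Q$ is minimized at $0$. Also $R\ge-5\omega K$ and $R(0)\le\sum_j\mathbb E|\langle u_j,\phi\rangle|\le K$. Hence $F(0)-\inf F\le6\alpha\mu\omega K=\Delta$, which is A2.

**The gradient is large before the last link.** We claim that
$$|\langle u_K,\Pi x\rangle|\le\omega\quad\Longrightarrow\quad\|\nabla(Q+R)(x)\|\ge1/2.\tag{7}$$
If $\|x\|\ge2\sqrt M$, convexity gives $\|\nabla Q(x)\|\ge(Q(x)-Q(0))/\|x\|\ge12\sqrt K$. Since $\|\nabla R\|\le6\sqrt K$, the claim holds in this case.

Now let $\|x\|<2\sqrt M$, so that $\Pi x=x$. Let $j$ be the first index with $\langle u_j,x\rangle\le3\omega$; it exists by hypothesis. Consider the derivative of $\chi(U^\top\Pi\,\cdot)$ at $x+\phi$ in direction $u_j$.

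- It is always at most $6\sqrt K$.
- It is nonpositive if $\|\phi\|<2\sqrt M$, since $\Pi$ is then the identity near $x+\phi$.
- It is at most $-1$ if, in addition, $|\langle u_j,\phi\rangle|<\omega$ and, when $j\ge2$, $|\langle u_{j-1},\phi\rangle|<\omega$.

Gaussian tail bounds therefore give
$$\langle u_j,\nabla R(x)\rangle\le-1+4e^{-\omega^2/2}+(1+6\sqrt K)e^{-M/2}\le-3/4.$$
Since $Q$ is convex and radial, $\nabla Q(x)=\varkappa x$ with $\varkappa\ge0$. For $x\ne0$, the number $\varkappa$ is an eigenvalue of $\nabla^2Q(x)\succeq0$ with multiplicity at least $M-1$. Gaussian integration by parts bounds the trace of this matrix by $24\sqrt K\,\mathbb E\|\phi\|\le24\sqrt{KM}$. So $\varkappa\le48\sqrt{K/M}$ and $\langle u_j,\nabla Q(x)\rangle\le3\omega\varkappa\le1/4$. At $x=0$ we have $\nabla Q=0$. This proves (7).

**The last link stays hidden.** Work in the coordinates $x/\mu$ and fix the algorithm's random seed. Consider an auxiliary run in which the oracles omit the term $\chi_j$ at all iterations $t\le(j-1)D$.

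Take a query $x$ made by the owner of $\chi_j$ at such an iteration. By parity, that agent's own oracle answers have involved only terms of index at most $j-2$. Answers of the other distinguished agent can affect the query only if they were given by iteration $t-D\le(j-2)D$. They too involve only terms of index at most $j-2$. Thus $x$ is a function of $u_1,\dots,u_{j-2}$.

Conditionally on these vectors, each of $u_{j-1},u_j$ is uniform on the unit sphere of a subspace of dimension at least $M/2$. Since $\|\Pi x\|\le4\sqrt M$, the spherical cap bound gives
$$\mathbb P(|\langle u_l,\Pi x\rangle|>\omega)\le2e^{-\omega^2/64},\qquad l\in\{j-1,j\}.$$
The term $\chi_K$ is omitted throughout the auxiliary run. So the same bound holds for $u_K$ and the output of agent 1.

There are at most $8JTK+1\le18JT^2$ such events. With probability at least $0.9$, none occurs. In that case every omitted term is zero by property 3. By induction over the queries, the auxiliary and true runs then coincide, and (7) gives $\|\nabla F(x_1)\|\ge\alpha/2$. By averaging, some fixed $U$ has this property with probability at least $0.9$ over the seed.

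**Passing to the gap.** Let $Z$ be the vector inside the first norm in (3). Its blocks sum to $\nabla F_1(x_1)+\nabla F_2(x_2)$. Along a shortest path, $\|x_1-x_2\|\le\sqrt D\|A\mathbf x\|$. Consequently,
$$\alpha/2\le\|\nabla F(x_1)\|\le\sqrt N\|Z\|+\sqrt D\|A\mathbf x\|\le\sqrt{2N\Phi_\mu}.$$
Substituting $\alpha$, $\omega$ and $K\le3T/D$ completes the proof. ∎

### A.7 Proof of Lemma 5

Let $\check f$ be the Gaussian smoothing of $f_i$ with parameter $1/\sqrt2$. Draw $\phi$. At the point $x+\phi/\sqrt2$, average $M$ independent copies of $G(0)$, formed with $U=I_M$ and this smaller smoothing parameter. Call the average $Y$. By (4) and (6),
$$\mathbb E[Y\mid\phi]=\nabla\check f(x+\phi/\sqrt2),\qquad\mathbb E\|Y\|^2\le CL_i^2.$$
Smoothing $\check f$ once more with parameter $1/\sqrt2$ gives $F_i$. Hence
$$\nabla F_i(x+v)=\mathbb E[Y\,w_{\sqrt2v}(\phi)].\tag{8}$$

Draw independent copies $Y_1,\dots,Y_k$, and choose $U_i$ so that its range contains them. Define
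$$X=\sup_{\|u\|\le1}\Big(\mathbb E_Y|\langle u,Y\rangle|-\frac1k\sum_{j=1}^k|\langle u,Y_j\rangle|\Big)\ge0.$$
Symmetrization and the contraction inequality, with independent signs $\epsilon_j$, give
$$\mathbb E[X]\le2\,\mathbb E\Big\|\frac1k\sum_j\epsilon_jY_j\Big\|\le CL_i/\sqrt k.$$
Condition on the $Y_j$. For every unit $u$ orthogonal to the range of $U_i$, the variable $\langle u,Y\rangle$ has $L^1$ norm at most $X$ and $L^2$ norm at most $CL_i$. By interpolation, its $L^{10/9}$ norm is at most $CX^{4/5}L_i^{1/5}$.

For $\|v\|\le R$, we have $\|w_{\sqrt2v}\|_{L^{10}}\le e^{9R^2}$. Its derivative in a unit direction $u'$ is $\sqrt2\langle\phi-\sqrt2v,u'\rangle w_{\sqrt2v}$. By a Gaussian shift, this has $L^{10}$ norm at most $C(1+R)e^{9R^2}$. Hölder's inequality, applied to (8) and its derivative, gives $\beta_i\le Ce^{10R^2}X^{4/5}L_i^{1/5}$. Jensen's inequality finishes the proof. ∎

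### A.8 Proof of Theorem 3

Set
$$k=T^3,\qquad n=T^6,\qquad\theta=T^{-6/5},\qquad r^2=\frac{\log T}{500},\qquad K=\Big\lfloor\frac T{8D}\Big\rfloor.$$

**The algorithm.** Each of $K$ stages starts at a common point $x$ and proceeds as follows.

1. Agent $i$ computes $U_i$ as in Lemma 5 and draws $2n$ further samples at $x$. This takes $kM+2n\le J$ oracle calls.
2. Agent 1 broadcasts the seed of a fresh $T^{10}\times M$ matrix $S$, whose entries are four-wise independent and uniform on $\{\pm T^{-5}\}$. A seed of $O(\log(TM))$ bits suffices [19].
3. Agent $i$ floods $SU_i$ and the $2n$ pairs $(y,U_i^\top\phi)$. All agents together contribute $N(T^{13}+2n(k+1))\le M$ numbers.
4. Starting from $v_0=0$, define
$$a_{i,t}=(SU_i)^\top Sv_t,\qquad g_t=\sum_iU_ig_{i,t},\qquad\nu_t=\|Sg_t\|,\qquad v_{t+1}=v_t-\frac rn\frac{g_t}{\nu_t}.$$
Here $g_{i,t}$ is given by (5) with $U=U_i$ and path $a_{i,t}$. No step is taken if $\nu_t=0$.
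5. A tree sum replaces $x$ by $x+v_n$.

In step 4, every agent can compute all $Sv_t$, $a_{i,t}$, $g_{i,t}$ and $\nu_t$ from the flooded data. Moreover, $v_t$ is the sum over $i$ of the vectors $-(r/n)\sum_{l<t}U_ig_{i,l}/\nu_l$, and agent $i$ knows the $i$th of these. So step 5 is possible, and a stage takes at most $4D$ iterations with vector messages.

At the end, agent 1 broadcasts a uniform index from the set $\mathcal I$ of Lemma 4. A tree sum recovers the corresponding point $\hat x$, and the agents perform the dual step with $m=J$. For large $T$, all this fits in $T$ iterations.

**The sketch.** For unit vectors $u,u'$, four-wise independence shows that $\langle Su,Su'\rangle$ has mean $\langle u,u'\rangle$ and variance at most $2T^{-10}$. Let the columns of $E$ be an orthonormal basis for the sum of the ranges of the $U_i$. Then
$$\mathbb E\|E^\top S^\top SE-I\|_F^2\le2(Nk)^2T^{-10}.$$
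Call the stage *good* if $\|E^\top S^\top SE-I\|\le\theta$. By Markov's inequality and a union bound, all stages are good with probability at least $1-2N^2T^{-3/5}$.

In a good stage, $\|g_t\|/2\le\nu_t\le2\|g_t\|$, and
$$\|v_t\|\le2r,\qquad\|a_{i,t+1}-a_{i,t}\|\le2r/n,\qquad\|a_{i,t}-U_i^\top v_t\|\le2r\theta.$$

**The error.** Let $\beta_i$ be as in Lemma 5 with $R=2r$. Compare successively
$$U_ig_{i,t},\quad P_i\nabla F_i(x+U_ia_{i,t}),\quad P_i\nabla F_i(x+P_iv_t),\quad P_i\nabla F_i(x+v_t),\quad\nabla F_i(x+v_t).$$
Using Lemma 1 and the symmetry of the Hessian, we obtain in a good stage
$$\|U_ig_{i,t}-\nabla F_i(x+v_t)\|\le\|g_{i,t}-U_i^\top\nabla F_i(x+U_ia_{i,t})\|+2r\theta L_i+(2r+1)\beta_i.$$
The $2n$ samples are independent of $S$ and the $U_i$. Conditionally on a good stage, Lemma 3 therefore applies with radius $2r$. With Lemma 5, this gives
$$\mathbb E[e_t\mathbf 1_{\text{good}}]\le C\sqrt NL_0\big(e^{4r^2}T^{-3/2}+e^{41r^2}T^{-6/5}\big)\le C\sqrt NL_0T^{-11/10}.$$
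Lemma 4 now yields, for $T\ge T_0$,
$$\mathbb E\big[\|\nabla F(\hat x)\|\mathbf 1_{\text{all stages good}}\big]\le\frac{C\Delta}{Kr}+C\sqrt NL_0T^{-11/10}\le\frac{CD\Delta}{T\sqrt{\log T}}.$$
In Lemma 2 we have $\mathbb E[W]\le CL_0^2T^{-3}$. Markov's inequality applied to these two bounds proves the theorem. ∎

### A.9 Proof of Lemma 6

Set $\delta=1/200$, $c_0=\delta^2/4$ and $P=B+2I$. Call $z$ a *descent point* if $\|z\|\le1$ and $p(z)+\|z\|^4/8\le-c_0$. The procedure stops whenever it finds one. Each of $b$, $p(z)$, $Pz$ and $\Theta[z,z,\cdot]$ costs one tree sum.

**Negative curvature.** If a unit vector $z$ has $z^\top Pz<1$, then $z^\top Bz<-1$. The sign of $z$ for which the odd part of $p$ is nonpositive then gives a descent point.

Let $V$ be the span of all vectors multiplied by $P$ so far. The agents know $P$ on $V$ and check it after every product. We may therefore assume that $P\succeq I$ on $V$. In particular, $\|\cdot\|_P$ is a norm on $V$ that dominates $\|\cdot\|$.

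**Linear solves.** Given $q$ with $\|q\|\le3\ell^{-3}$, we show how to find $z\in V$ with $\|Pz-q\|\le\ell$, enlarging $V$ by $C\sqrt\kappa\log(1/\ell)$ products.

Let $\hat P=\hat B+(2+\kappa)I$, so that $P\preceq\hat P\preceq P+2\kappa I$ and $\|\hat P\|\le6\ell^{-2}$. If $\hat P\succeq I$ fails, an eigenvector of $\hat P$ gives negative curvature as above. Otherwise, apply $P$ to a basis of
$$\mathcal K=\operatorname{span}\{(\hat P^{-1}P)^j\hat P^{-1}q:0\le j\le m\}.$$
On $\mathcal K\subseteq V$ we have $\hat P/(3\kappa)\preceq P\preceq\hat P$. So the compression of $\hat P^{-1}P$ to $\mathcal K$, in the $\hat P$ inner product, is self-adjoint with spectrum in $[1/(3\kappa),1]$.

A scaled Chebyshev polynomial $\pi(t)=1-t\pi_1(t)$ of degree $m$ satisfies $|\pi|\le2e^{-m/\sqrt{3\kappa}}$ on this interval. Take $z=\pi_1(\hat P^{-1}P)\hat P^{-1}q\in\mathcal K$. Then
$$\hat P^{-1}(q-Pz)=\pi(\hat P^{-1}P)\hat P^{-1}q,$$
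and on the right we may replace $\hat P^{-1}P$ by its compression. Hence
$$\|q-Pz\|\le2\|\hat P\|^{1/2}e^{-m/\sqrt{3\kappa}}\|q\|\le\ell$$
for $m=\lceil C\sqrt\kappa\log(1/\ell)\rceil$.

**Testing the cubic term.** Let $z\in V$ with $\|z\|_P\le1$, and write $o(z)=\langle b,z\rangle+\Theta[z,z,z]/6$. Then
$$p(z)+\|z\|^4/8\le o(z)+\|z\|_P^2/2.\tag{9}$$
If none of $\pm z,\pm z/2$ is a descent point, then $|o(z)|\le c_0+1/2$ and $|o(z/2)|\le c_0+1/8$. Since $o(z)-2o(z/2)=\Theta[z,z,z]/8$, it follows that $|\Theta[z,z,z]|\le7$.

For $u,v,w\in V$ of unit $P$-norm, put $z_{s,s'}=(u+sv+s'w)/3$. Polarization gives
$$\Theta[u,v,w]=\frac{27}{24}\sum_{s,s'=\pm1}ss'\,\Theta[z_{s,s'},z_{s,s'},z_{s,s'}].$$
So for any given triple in $V$, sixteen evaluations of $p$ either find a descent point or certify
$$|\Theta[u,v,w]|\le32\|u\|_P\|v\|_P\|w\|_P.\tag{10}$$
We run this test on every triple to which (10) is applied below.

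**The iteration.** Set $z_0=0$. For $j=0,\dots,j_*:=\lceil\log_2(1/\ell)\rceil$, compute $z_{j+1}\in V$ with
$$Pz_{j+1}+b+\tfrac12\Theta[z_j,z_j,\cdot]=\varepsilon_j,\qquad\|\varepsilon_j\|\le\ell.\tag{11}$$
If $\|z_1\|_P\ge\delta$, stop and take $z=\delta z_1/\|z_1\|_P$. By (9)–(11), for small $\ell$,
$$p(z)+\|z\|^4/8\le-\delta(\delta-\ell)+\tfrac{32}6\delta^3+\tfrac12\delta^2\le-c_0.$$

Otherwise put $d_j=z_{j+1}-z_j$, so that $\|d_0\|_P<\delta$. Subtract consecutive equations (11), take the inner product with $d_j$, and use (10). This gives
$$\|d_j\|_P\le16\|z_j+z_{j-1}\|_P\|d_{j-1}\|_P+2\ell.$$
Take $\ell_0$ small enough that $4(j_*+1)\ell\le\delta$. Since $96\delta\le1/2$, induction yields
$$\|d_j\|_P\le2^{-j}\delta+4\ell,\qquad\|z_{j+1}\|_P\le3\delta.$$
In particular, every right-hand side given to the linear solver has norm at most $3\ell^{-3}$.

At $z=z_{j_*+1}$ we have
$$\nabla p(z)=-2z+\varepsilon_{j_*}+\tfrac12\Theta[z+z_{j_*},d_{j_*},\cdot].$$
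Its norm is at most $6\delta+\ell+\ell^{-1}(6\delta)(5\ell)\le1$. The procedure uses $O(\log(1/\ell))$ solves and tests, which gives the stated cost. ∎

### A.10 Proof of Theorem 4

Scale the functions so that $\sqrt NL_0=1$, and hence $\sum_iL_i\le1$. In this proof, $O(\cdot)$ hides dependence on $N,\Delta,L_0,\mu$ only. Let $\ell$ be small, to be chosen below, and let $\eta=\ell^{4/5}$.

**Local models.** At the current common point $x$, agent $i$ estimates $\nabla^jF_i(x)$ for $j=1,2,3$. It averages $y\,\nabla_a^jw_a(\phi)|_{a=0}$ over $J$ fresh samples. These symmetric estimates are unbiased, by the argument for (4). Each entry of $\nabla_a^jw_a(\phi)|_{a=0}$ has bounded fourth moment. By (6), the mean squared Frobenius error is therefore at most $CM^3/J\le CT^{-3}$.

Assume for now that all errors are at most $\ell^4/N$. Let $b,B,\Theta$ be the sums over agents of the three estimates, multiplied by $\ell^{-3},\ell^{-2},\ell^{-1}$ respectively. They satisfy the norm bounds of Lemma 6. By Lemma 1, $\|\nabla^4F\|_F\le\sqrt6$. So for $\|z\|\le1$ and small $\ell$, Taylor's theorem gives
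$$F(x+\ell z)\le F(x)+\ell^4\big(p(z)+\|z\|^4/8\big)+2\ell^5,\qquad\|\nabla F(x+\ell z)\|\le\ell^3\big(\|\nabla p(z)\|+1\big).$$

The agents apply Lemma 6, with the matrix $\hat B$ described next, and move to $x+\ell z$. If $z$ is a descent point, then $F$ decreases by at least $c_0\ell^4/2$ and they repeat. Otherwise they stop at a point $\hat x$ with $\|\nabla F(\hat x)\|\le2\ell^3$. There are at most $K=1+2\Delta/(c_0\ell^4)$ such outer steps.

**The common Hessian approximation.** Let $H_i$ be agent $i$'s current Hessian estimate. By Lemma 1, $\|H_i\|_F\le2$, and $H_i$ changes by at most $2\ell$ in Frobenius norm between outer steps.

All agents keep matrices $\hat H_i$, initially zero. Before each use of Lemma 6, the agents take turns updating them. While $\|H_i-\hat H_i\|>\eta/N$, agent $i$ broadcasts an eigenvalue $\vartheta$ of $H_i-\hat H_i$ with $|\vartheta|>\eta/N$, and a corresponding unit eigenvector $u$. Everyone replaces $\hat H_i$ by the projection of $\hat H_i+\vartheta uu^\top$ onto the Frobenius ball of radius 2.

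Each correction decreases $\|H_i-\hat H_i\|_F^2$ by at least $\eta^2/N^2$. This quantity starts at most at 4, and it increases by at most $16\ell$ per outer step. The total number of corrections is therefore at most
$$N^3(4+16K\ell)/\eta^2=O(\ell^{-23/5}).$$
Each correction takes $O(1)$ broadcasts with vector messages. Passing the turn takes $N$ more broadcasts per outer step.

After the corrections, $\hat B=\ell^{-2}\sum_i\hat H_i$ satisfies the hypothesis of Lemma 6 with $\kappa=\eta/\ell^2=\ell^{-6/5}$.

**The total cost.** Including the dual step with $m=J$, the number of iterations is
$$O\big(K\sqrt\kappa\log^2(1/\ell)+\ell^{-23/5}\big)=O\big(\ell^{-23/5}\log^2(1/\ell)\big).$$
Choose $\ell=(\gamma_0T^{-1}\log^2T)^{5/23}$, with $\gamma_0$ large enough that this is at most $T$. In any run that exhausts the budget, the agents return an arbitrary output.

By Markov's inequality and a union bound, the probability that some estimate in the first $K$ outer steps violates the accuracy assumption is
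$$O(K\ell^{-8}T^{-3})=O(T^{60/23-3})=o(1).$$
Outside this event, Lemma 2 gives $\Phi_\mu\le4\ell^6/N+W$. Since $\mathbb E[W]=O(T^{-3})$, we have $W\le\ell^6$ with probability $1-o(1)$. Undoing the scaling proves the theorem. ∎
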